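\documentclass[runningheads,envcountsame]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb N}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathcal D}
\newcommand{\game}{\mathcal G}
\newcommand{\F}{\mathcal F}
\newcommand{\PP}{\mathcal P}
\newcommand{\EE}{\mathcal E}
\newcommand{\val}{\mathtt{val}}
\newcommand{\reach}{\mathtt{Reach}(\top)}
\newcommand{\sca}[2]{\langle #1,#2\rangle}

\begin{document}
\title{Memoryless Strategies in Countable\\ Stochastic Reachability Games with a Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Memoryless Strategies in Reachability Games with a Gap}
\institute{}
\maketitle

\begin{abstract}
In a concurrent stochastic reachability game, Max tries to reach a target and Min tries to prevent this.
Kiefer, Mayr, Shirmohammadi and Totzke showed that, if the state space and Min's action sets are finite, one memoryless Max strategy is $\eps$-optimal from all states and optimal wherever an optimal strategy exists.
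We prove this, with a multiplicative error, for countable games under two weaker assumptions.
The first, tightness, holds if the state space \emph{or} Min's action sets are finite.
The second is a gap: except for finitely many Min actions, any increase of the expected value in one step is at least a fixed fraction of the current value.
Neither assumption can be dropped.
In particular, the result holds on any countable state space if Min has finite action sets and has a choice in only finitely many states.
It therefore also contains Ornstein's theorem for reachability in Markov decision processes.
\end{abstract}

\section{Introduction}

\paragraph{Background.}
Zero-sum stochastic games go back to Shapley~\cite{Shapley}.
In every round of a \emph{concurrent} game, Max and Min simultaneously select actions, which determine the distribution of the next state.
The game is \emph{turn-based} if no state offers a choice to both players, and it is a \emph{Markov decision process (MDP)} if Min never has a choice.
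Under the \emph{reachability} objective, Max wins if the play visits a target state.
He need not have an optimal strategy.
So the best one can ask of a \emph{memoryless} strategy, one that looks only at the current state, is that it be
\begin{equation}\tag{$*$}\label{eq:star}
\text{$\eps$-optimal from all states, and optimal wherever any strategy is.}
\end{equation}

Such strategies are known in two quite different settings.
In countable MDPs, memoryless strategies suffice both for $\eps$-optimality from all states and for optimality, by Ornstein's theorem~\cite{Ornstein}.
In finite concurrent games, Everett~\cite{Everett} obtained memoryless $\eps$-optimal strategies, and Bordais, Bouyer and Le Roux~\cite{BBL} achieved~\eqref{eq:star}.
Kiefer, Mayr, Shirmohammadi and Totzke~\cite{KMST} extended the latter result to countable action sets for Max.
They keep the state space and Min's action sets finite, and show by examples that neither assumption can simply be deleted.
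On infinite state spaces even the first half of~\eqref{eq:star} can fail~\cite{NR,DGA}.

An informal explanation is offered in~\cite{KMST}.
Min can give \emph{gifts}, that is, play so that the expected value increases.
In an infinite game she may put off the target forever by giving ever smaller gifts.

\paragraph{Our contribution.}
We replace both finiteness assumptions of~\cite{KMST} by weaker ones.
We call a countable game \emph{tight} if, for each state and Max action, the successor distributions that Min can choose from form a tight family.
This holds if the state space or Min's action sets are finite.
The game \emph{has a gap} if, for some $\gamma>0$, only finitely many Min actions can give a gift that raises the value by a factor less than $1+\gamma$.

Theorem~\ref{thm:main} states that \eqref{eq:star} can be achieved in every tight game with a gap.
The error is multiplicative, and the strategy is deterministic wherever Min has no choice.
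This contains the main theorem of~\cite{KMST} as well as Ornstein's theorem for reachability.
To our knowledge it is new already for countable MDPs to which finitely many concurrent states with finite action sets are added.
Tightness cannot be dropped.
For tight turn-based games, the gap is the weakest sufficient condition that refers only to the sizes of the gifts (Example~\ref{ex:gap}).

The main step holds in all tight games, with or without a gap, and makes the above explanation precise.
We construct one memoryless strategy that Min can prevent from being $\eps$-optimal only by giving infinitely many gifts whose sizes tend to zero, while the play leaves every finite set for good (Proposition~\ref{prop:stall}).
We also show that, in all tight games, optimal strategies need to remember only the first gift (Proposition~\ref{prop:switch}).

\section{Preliminaries}

We use the model of~\cite{KMST}.
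The set of probability distributions on a countable set~$X$ is $\dist(X)$.
For $\mu\in\dist(X)$ and a bounded $v:X\to\mathbb R$, let $\sca{\mu}{v}=\sum_x\mu(x)v(x)$.
Inequalities and limits of functions are meant pointwise.

\subsection*{Stochastic Games}
A \emph{game}~$\game$ has a countable set~$S$ of states.
Each state~$s$ has nonempty countable action sets $A(s)$ for Max and $B(s)$ for Min, and successor distributions $p(s,a,b)\in\dist(S)$ for $a\in A(s)$, $b\in B(s)$.
We take the sets $B(s)$ to be disjoint, so that a Min action determines its state.
Min \emph{has a choice} in~$s$ if $|B(s)|>1$.
There are two distinct absorbing states, the target~$\top$ and a state~$\bot$, in which each player has one action.
For a \emph{mixed action} $\alpha\in\dist(A(s))$, let $p(s,\alpha,b)=\sum_a\alpha(a)p(s,a,b)$.
We fix finite sets $K_0\subseteq K_1\subseteq\cdots$ with union $S\setminus\{\top\}$.

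The game is \emph{tight} if for all $s\in S$, $a\in A(s)$ and $\eta>0$ there is a finite $K\subseteq S$ with $p(s,a,b)(K)\ge1-\eta$ for all $b\in B(s)$.
It suffices that every state has finitely many Min actions or finitely many possible successors.
The condition extends to mixed actions~$\alpha$, as finitely many actions carry almost all the mass of~$\alpha$.
Hence, in a tight game, for fixed $s,\alpha$ and functions $v_n,v:S\to[0,1]$,
\begin{equation}\label{eq:tight}
v_n\to v\quad\text{implies}\quad \sup_{b\in B(s)}\sca{p(s,\alpha,b)}{|v-v_n|}\to0\,.
\end{equation}

\subsection*{Strategies and Probability Measures}
A \emph{play} is an infinite sequence $s_0a_0b_0s_1a_1b_1\cdots$ with $a_n\in A(s_n)$ and $b_n\in B(s_n)$.
Its prefix $h=s_0a_0b_0\cdots s_n$ is the \emph{history} at stage~$n$, and we put $s_h=s_n$.
A \emph{strategy} of a player maps each history~$h$ to a distribution on that player's actions in~$s_h$.
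It is \emph{memoryless} if this distribution depends only on~$s_h$.
We call a Max strategy \emph{simple} if it is memoryless and does not randomize in states where Min has no choice.

A state~$s_0$ and strategies $\sigma,\pi$ for Max and Min determine a probability measure $\PP_{s_0,\sigma,\pi}$ on plays, with expectation $\EE_{s_0,\sigma,\pi}$.
We omit subscripts that are clear.
Let $\alpha_n$ be the mixed action that $\sigma$ prescribes at stage~$n$, and let $\mu_n=p(s_n,\alpha_n,b_n)$.
Let $\F_n$ be generated by the history at stage~$n$ together with~$b_n$.
The players randomize independently, so $s_{n+1}$ has distribution~$\mu_n$ given~$\F_n$.
All martingales below refer to this filtration.

Write $\sigma[h]$ for the continuation of~$\sigma$ after~$h$.
Given a history~$h$ of positive probability, the rest of the play has distribution $\PP_{s_h,\sigma[h],\pi[h]}$.
We use two standard facts about measurable sets~$N$ of plays.
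The second follows by conditioning on each of the countably many histories.
\begin{description}
\item[Locality.] If all plays in~$N$ stay in $C\subseteq S$, and the memoryless strategies $\sigma,\sigma'$ agree on~$C$, then $\PP_{s,\sigma,\pi}(N)=\PP_{s,\sigma',\pi}(N)$.
\item[Suffixes.] If $\sigma$ is memoryless and $\PP_{s,\sigma,\pi}(N)=0$ for all $s,\pi$, then the same holds for the set of plays that have a suffix in~$N$.
\end{description}

\subsection*{Value and Optimality}
Let $\reach$ be the set of plays that visit~$\top$.
A Max strategy~$\sigma$ \emph{attains}~$x$ from~$s$ if $\PP_{s,\sigma,\pi}(\reach)\ge x$ for all~$\pi$.
The \emph{value} of~$s$ is
\[
\val(s)=\sup_\sigma\inf_\pi\PP_{s,\sigma,\pi}(\reach)\,.
\]
It equals the corresponding inf-sup if Min's action sets are finite~\cite{FPS20}, but we do not use determinacy.
A strategy is \emph{optimal}, \emph{$\eps$-optimal} or \emph{multiplicatively $\eps$-optimal} from~$s$ if it attains $\val(s)$, $\val(s)-\eps$ or $(1-\eps)\val(s)$, respectively.
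The third property implies the second.
A play \emph{fades} if $\val(s_n)\to0$.

\subsection*{Gifts}
A triple $(s,\alpha,b)$ with $\alpha\in\dist(A(s))$ and $b\in B(s)$ is a \emph{gift} if $\sca{p(s,\alpha,b)}{\val}>\val(s)$.
Its \emph{size} is
\[
\frac{\sca{p(s,\alpha,b)}{\val}-\val(s)}{\val(s)}\ \in\ (0,\infty]\,.
\]
For a given Max strategy, a play has a gift at stage~$n$ if $(s_n,\alpha_n,b_n)$ is a gift.

\begin{definition}
The game \emph{has a gap} if there is $\gamma>0$ such that only finitely many Min actions occur in gifts of size less than~$\gamma$.
\end{definition}
The finitely many exceptional actions may occur in arbitrarily small gifts.
So a game with finitely many states and Min actions is tight and has a gap.

\section{Martingales for Reachability}

We begin with two standard bounds on the probability of reaching the target, one from below and one from above.

\begin{lemma}\label{lem:mart}
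Let $\sigma$ be memoryless, and let $v:S\to[0,1]$ satisfy $\sca{p(s,\sigma(s),b)}{v}\ge v(s)$ for all $s\in S$ and $b\in B(s)$.
Fix $s_0$ and~$\pi$.
Then almost surely $v(s_n)$ converges and
\begin{equation}\label{eq:sum}
\sum_n\bigl(\sca{\mu_n}{v}-v(s_n)\bigr)<\infty\,.
\end{equation}
If $v(s_n)\to0$ on almost all plays that avoid~$\top$, then $\PP(\reach)\ge v(s_0)$.
\end{lemma}
\begin{proof}
The sequence $v(s_n)$ is a bounded submartingale.
So it converges almost surely to some~$V$ with $\EE(V)\ge v(s_0)$.
The terms in~\eqref{eq:sum} are nonnegative, and the sum of the first~$n$ has expectation $\EE(v(s_n))-v(s_0)\le1$.
This gives~\eqref{eq:sum}.
If $V=0$ almost surely outside $\reach$, then $\EE(V)\le\PP(\reach)$.
\qed
\end{proof}

Define a monotone operator~$\Phi$ on $[0,1]^S$ by
\[
\Phi v(s)=\sup_{\alpha\in\dist(A(s))}\ \inf_{b\in B(s)}\sca{p(s,\alpha,b)}{v}\,.
\]

\begin{lemma}\label{lem:upper}
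If $v:S\to[0,1]$ satisfies $v(\top)=1$ and $\Phi v\le v$, then $\val\le v$.
\end{lemma}
\begin{proof}
Fix $s_0$, a Max strategy and $\eta>0$.
At stage~$n$ let Min play an action~$b$ with $\sca{p(s_n,\alpha_n,b)}{v}\le v(s_n)+\eta2^{-n-1}$.
Then $\PP(s_n=\top)\le\EE(v(s_n))\le v(s_0)+\eta$ for all~$n$, and the left-hand side tends to $\PP(\reach)$.
\qed
\end{proof}

\section{Finite Certificates}

Our strategies are assembled from pieces that each work on a finite set of states.
Certifying a memoryless strategy by strict inequalities is Everett's idea~\cite{Everett}.
For finite Min action sets, the next lemma is a variant of known results on $\eps$-optimality from finitely many initial states~\cite{Secchi,FPS20,DGA,KMST}.
The discount factor in its proof plays the role of the leaks in~\cite{KMST}.

A \emph{certificate} $(w,\tau,d)$ consists of a function $w:S\to[0,1]$ with $w(\top)=1$, a simple strategy~$\tau$ and a number $d>0$, such that its \emph{region} $R=\{s\ne\top\mid w(s)>0\}$ is finite and
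\begin{equation}\label{eq:cert}
\sca{p(s,\tau(s),b)}{w}\ \ge\ w(s)+d\qquad\text{for all }s\in R,\ b\in B(s).
\end{equation}

\begin{lemma}\label{lem:cert}
If $(w,\tau,d)$ is a certificate, then $\tau$ attains $w(s)$ from every state~$s$, and so $w\le\val$.
If $\game$ is tight, then $\Phi\val=\val$, and there is a sequence of certificates whose functions converge to~$\val$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:mart} applies to $\tau$ and~$w$, since its hypothesis is trivial outside~$R$.
By \eqref{eq:sum} and~\eqref{eq:cert}, almost every play visits~$R$ only finitely often.
If such a play avoids~$\top$, then eventually $w(s_n)=0$.
This proves the first claim.

Let $\game$ be tight.
Define monotone operators~$\Phi_n$ on $[0,1]^S$ by $\Phi_nv(\top)=1$, by $\Phi_nv(s)=\frac n{n+1}\Phi v(s)$ for $s\in K_n$, and by $\Phi_nv(s)=0$ otherwise.
Let $v_n$ be the least fixed point of~$\Phi_n$.
If $s\ne\top$ and $v_n(s)>0$, then $s\in K_n$ and $\Phi v_n(s)>v_n(s)$.
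So there is~$\alpha$ with $\inf_b\sca{p(s,\alpha,b)}{v_n}>v_n(s)$, and $\alpha$ can be a single action if Min has no choice in~$s$.
As $K_n$ is finite, $v_n$ is the function of a certificate.

Since $\Phi_n\le\Phi_{n+1}$, the $v_n$ increase to a limit $v\le\val$.
By monotonicity and~\eqref{eq:tight} we have $\Phi v_n\to\Phi v$.
Taking limits in $v_n=\Phi_nv_n$ gives $v=\Phi v$ and $v(\top)=1$.
Hence $v=\val$ by Lemma~\ref{lem:upper}.
\qed
\end{proof}

The equation $\Phi\val=\val$ shows that, in a tight game, gifts occur only in states where Min has a choice.

\section{$\eps$-Optimal Reachability}

In an infinite game there may be no memoryless strategy that does well from all states at once.

\begin{example}\label{ex:bigmatch}
The \emph{Big Match on~$\N$} has the states $\bot,0,1,2,\ldots$, where $0=\top$.
In a state $i\ge1$, Max stops or continues, while Min plays up or down.
If Max stops, the play moves to~$\top$ on up and to~$\bot$ on down.
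If he continues, it moves to $i+1$ on up and to $i-1$ on down.
State~$i$ has value $(i+2)/(2i+2)>\frac12$.
Yet, for each memoryless strategy, the most it attains from~$i$ tends to~$0$ as $i\to\infty$~\cite{NR,DGA}.
\qed
\end{example}

The following notion isolates what can go wrong.
For a given Max strategy, call a play \emph{stalled} if
\begin{itemize}
\item it visits no state infinitely often,
\item $\val(s_n)$ converges to a positive limit, and
\item it has infinitely many gifts, and their sizes tend to~$0$.
\end{itemize}

\begin{proposition}\label{prop:stall}
Suppose that $\game$ is tight, and let $0<\eps\le\frac12$.
There are a simple strategy~$\sigma$ and a function~$u$ with $(1-\eps)\val\le u\le\val$ such that
\begin{enumerate}
\item[(a)] $\sca{p(s,\sigma(s),b)}{u}\ge u(s)$ for all $s\in S$ and $b\in B(s)$;
\item[(b)] for all $s_0$ and~$\pi$, $\PP_{s_0,\sigma,\pi}$-almost every play reaches~$\top$, fades, or is stalled.
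\end{enumerate}
\end{proposition}

\begin{corollary}\label{cor:eps}
Let $\game$ be tight.
Suppose that $\game$ has a gap, or that no infinite path of positive-probability transitions contains infinitely many distinct states in which Min has a choice.
Then for every $\eps>0$ some simple strategy is multiplicatively $\eps$-optimal from all states.
\end{corollary}
\begin{proof}
For every $\gamma>0$, a stalled play has gifts of size less than~$\gamma$ in infinitely many distinct states.
So under either assumption stalled plays have probability~$0$.
Now apply Lemma~\ref{lem:mart} to $\sigma$ and~$u$ from Proposition~\ref{prop:stall}.
\qed
\end{proof}

The rest of this section proves Proposition~\ref{prop:stall}.
Ornstein's construction for MDPs~\cite{Ornstein} fixes the strategy on more and more states, each time passing to the process that remains.
In a game this changes the values, and hence which steps are gifts.
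We instead keep the original values throughout and take a weighted maximum of certificates, in which later certificates are more accurate but have smaller weight.

For $k\ge0$ put
\[
c_k=1-\eps+\eps2^{-k},\qquad \theta_k=c_k-c_{k+1},\qquad \eta_k=2^{-k}\theta_k\,.
\]
Thus $c_k$ decreases strictly from~$1$ to $1-\eps\ge\frac12$.
Set $d_{-1}=1$.
Inductively choose certificates $(w_k,\tau_k,d_k)$, with regions~$R_k$, such that
\begin{align}
w_k(s)&\ge(1-\eta_k)\val(s)&&\text{for all }s\in K_k,\label{eq:c1}\\
\sca{p(s,\tau_j(s),b)}{\val-w_k}&\le\eta_kd_{k-1}&&\text{for all }j<k,\ s\in R_j,\ b\in B(s).\label{eq:c2}
\end{align}
This is possible by Lemma~\ref{lem:cert} and~\eqref{eq:tight}, because $K_k$ and $R_0,\ldots,R_{k-1}$ are finite.
By decreasing~$d_k$ we also ensure $d_k\le d_{k-1}$.
Define
\[
u=\sup_k c_kw_k\,.
\]
Then $u\le\val$ and $u(\top)=1$, and \eqref{eq:c1} gives $u\ge(1-\eps)\val$.

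Let $S^+=\{s\ne\top\mid\val(s)>0\}$.
For $s\in S^+$ the supremum is attained.
Indeed, if $s\in K_k$, then for all $j>k$
\[
c_kw_k(s)\ \ge\ (c_k-\eta_k)\val(s)\ \ge\ c_{k+1}\val(s)\ \ge\ c_jw_j(s)\,.
\]
Let the \emph{level} $\ell(s)$ be the least~$k$ with $u(s)=c_kw_k(s)$.
Then
\begin{equation}\label{eq:level}
(1-\eps)\val(s)\ \le\ u(s)\ \le\ c_{\ell(s)}\val(s)\qquad\text{for all }s\in S^+.
\end{equation}
Since $u(s)>0$, we have $s\in R_{\ell(s)}$.
Hence the sets $L_k=\{s\in S^+\mid\ell(s)\le k\}$ are finite.
Define a simple strategy by $\sigma(s)=\tau_{\ell(s)}(s)$ on~$S^+$ and $\sigma(s)=\tau_0(s)$ elsewhere.

\begin{lemma}\label{lem:drift}
Statement~(a) holds, and for all $s\in S^+$ and $b\in B(s)$
\begin{equation}\label{eq:drift}
\sca{p(s,\sigma(s),b)}{u}\ \ge\ u(s)+d_{\ell(s)}/2\,.
\end{equation}
Under~$\sigma$, for all $s_0$ and~$\pi$, almost surely each state of~$S^+$ is visited only finitely often.
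\end{lemma}
\begin{proof}
Let $j=\ell(s)$ and $\mu=p(s,\sigma(s),b)$.
By~\eqref{eq:cert},
\[
\sca{\mu}{u}\ \ge\ c_j\sca{\mu}{w_j}\ \ge\ c_jw_j(s)+c_jd_j\ \ge\ u(s)+d_j/2\,.
\]
Outside~$S^+$ we have $u(s)=0$ or $s=\top$, so (a) is trivial there.
The last claim follows from \eqref{eq:sum} and~\eqref{eq:drift}.
\qed
\end{proof}

It remains to control plays that climb through all levels.
The next lemma shows that, without gifts, they cannot keep their value away from~$0$.

\begin{lemma}\label{lem:exit}
For $\rho>0$, let $N_\rho$ be the set of plays that avoid~$\top$, have no gift under~$\sigma$, and satisfy $\val(s_n)\ge\rho$ for all~$n$.
Then $\PP_{s_0,\sigma,\pi}(N_\rho)=0$ for all $s_0$ and~$\pi$.
\end{lemma}
\begin{proof}
We may assume $s_0\ne\top$.
Take any~$k$ with $s_0\in K_k$, and consider the nonnegative function
\[
f=(\val-w_k)+2\eta_k(1-u)\,.
\]
By~\eqref{eq:c1} we have $f(s_0)\le3\eta_k$.

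First, $f$ does not increase in expectation in a step from~$L_k$ that is not a gift.
Let $s\in L_k$, let $(s,\sigma(s),b)$ not be a gift, and put $\mu=p(s,\sigma(s),b)$.
If $\ell(s)=k$, then $\sca{\mu}{\val}\le\val(s)$, $\sca{\mu}{w_k}\ge w_k(s)$ and $\sca{\mu}{u}\ge u(s)$, so $\sca{\mu}{f}\le f(s)$.
If $\ell(s)=j<k$, then
\begin{align*}
\sca{\mu}{f}\ &\le\ \eta_kd_{k-1}+2\eta_k\bigl(1-u(s)-d_j/2\bigr)&&\text{by \eqref{eq:c2} and \eqref{eq:drift}}\\
&\le\ 2\eta_k(1-u(s))&&\text{as }d_j\ge d_{k-1}\\
&\le\ f(s)&&\text{as }w_k\le\val.
\end{align*}

Second, $f$ is comparatively large on higher levels.
For $t\in S^+\setminus L_k$, \eqref{eq:level} gives $c_kw_k(t)\le u(t)\le c_{k+1}\val(t)$, and so
\begin{equation}\label{eq:outside}
f(t)\ \ge\ c_k\bigl(\val(t)-w_k(t)\bigr)\ \ge\ \theta_k\val(t)\,.
\end{equation}

Let $T\le\infty$ be the first stage with $s_T\notin L_k$.
Put $Y_n=0$ if there is a gift at a stage before $\min(n,T)$, and $Y_n=f(s_{\min(n,T)})$ otherwise.
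Whether stage~$n$ is a gift is $\F_n$-measurable, so by the first observation $Y_n$ is a nonnegative supermartingale.
Since $L_k$ is finite, Lemma~\ref{lem:drift} shows that $T<\infty$ almost surely.
On almost all of~$N_\rho$ we therefore have, by~\eqref{eq:outside}, that eventually $Y_n=f(s_T)\ge\theta_k\rho$.
Fatou's lemma yields
\[
\PP(N_\rho)\ \le\ \frac{f(s_0)}{\theta_k\rho}\ \le\ \frac{3\cdot2^{-k}}{\rho}\,.
\]
As $k$ can be arbitrarily large, the lemma follows.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{prop:stall}]
Only (b) is left.
Almost every play has the following properties:
\begin{itemize}
\item $u(s_n)$ and $\sca{\mu_n}{u}$ converge to a common limit~$U$ (Lemma~\ref{lem:mart});
\item each state of~$S^+$ is visited only finitely often (Lemma~\ref{lem:drift});
\item no suffix lies in~$N_\rho$ for a rational $\rho>0$ (Lemma~\ref{lem:exit}).
\end{itemize}
Take such a play that avoids~$\top$ and does not fade.
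We show that it is stalled.

Since $\val\le2u$, we have $U>0$.
So for some rational $\rho>0$, eventually $\val(s_n)\ge u(s_n)\ge\rho$.
As no suffix lies in~$N_\rho$, there are infinitely many gifts.
Moreover, the play eventually stays in~$S^+$, so it visits no state infinitely often.
The sets~$L_k$ are finite, hence $\ell(s_n)\to\infty$, and \eqref{eq:level} gives $\val(s_n)\to U/(1-\eps)>0$.
Finally,
\[
\limsup_n\,\sca{\mu_n}{\val}\ \le\ \lim_n\frac{\sca{\mu_n}{u}}{1-\eps}\ =\ \lim_n\val(s_n)\,,
\]
so the sizes of the gifts tend to~$0$.
\qed
\end{proof}

\section{Optimal Reachability}

We come to the main result.

\begin{theorem}\label{thm:main}
Let $\game$ be a tight game with a gap, and let $\eps>0$.
Then some memoryless Max strategy is multiplicatively $\eps$-optimal from every state, and optimal from every state that admits an optimal strategy.
It can be chosen deterministic in all states in which Min has no choice, and hence deterministic if $\game$ is turn-based.
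\end{theorem}

\begin{corollary}\label{cor:classes}
The conclusion of Theorem~\ref{thm:main} holds for a countable game in each of the following cases.
\begin{enumerate}
\item Min's action sets are finite, and she has a choice in only finitely many states.
\item The game is tight and has no gifts, or it is tight and all values are $0$ or~$1$.
\item The game is tight and turn-based, $\val$ has finite range, and wherever Min has a choice, each of her actions leads to a single successor.
\end{enumerate}
\end{corollary}
\begin{proof}
In case~1 the game is tight, and only finitely many Min actions occur in gifts at all.
In case~2 any gift has size~$\infty$.
In case~3 every size is at least the smallest positive difference of two values.
\qed
\end{proof}

Case~1 includes the games in the main theorem of~\cite{KMST} and all countable MDPs.
The next two examples show that both assumptions of Theorem~\ref{thm:main} are needed.
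The first adapts a finite-state example from~\cite{KMST}.

\begin{example}\label{ex:gap}
Let $\gamma_0,\gamma_1,\ldots\in(0,1]$ be any sequence with infimum~$0$.
Consider the following turn-based game with states $\top,\bot$ and $x_i,y_i,z_i$ for $i\in\N$.
\begin{itemize}
\item From~$x_i$ the play moves to $x_{i+1}$ or~$y_i$, with probability $\frac12$ each.
\item In~$y_i$, Min either tosses a fair coin between $\top$ and~$\bot$, or takes an action~$g_i$ that leads to~$z_0$ with probability $(1+\gamma_i)/2$ and otherwise to~$\bot$.
\item In~$z_j$, Max either moves to~$z_{j+1}$ or stops. Stopping leads to~$\top$ with probability $1-2^{-j}$ and otherwise to~$\bot$.
\end{itemize}
We have $\val(z_j)=1$ and $\val(x_i)=\val(y_i)=\frac12$.
The only gifts are given by the actions~$g_i$, and their sizes are exactly the~$\gamma_i$.

Max has an optimal strategy from~$x_0$: after~$g_i$ he stops in a state~$z_j$ with $(1+\gamma_i)(1-2^{-j})\ge1$.
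A memoryless strategy, however, reaches~$\top$ from~$z_0$ with a fixed probability $q<1$.
Min can then pick~$i$ with $(1+\gamma_i)q<1$, play~$g_i$ in~$y_i$, and toss the coin elsewhere.
This holds Max below~$\frac12$ from~$x_0$.

In a tight turn-based game each Min action occurs in at most one gift, so a gap means that the sizes are bounded away from~$0$.
Thus, for these games, no weaker condition on the sizes alone suffices.
\qed
\end{example}

\begin{example}
In~\cite{DGA} a countable turn-based game with infinite Min action sets is constructed, in which Max can reach the target almost surely from every state, but no memoryless strategy is $\eps$-optimal from all states for any $\eps<1$.
(An unreachable~$\bot$ can be added.)
No gift is possible from a state of value~$1$, so this game has a gap.
Hence tightness cannot be omitted.
\qed
\end{example}

We turn to the proof of Theorem~\ref{thm:main}.
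From now on $\game$ is tight; the gap is used only in the last step.
As in~\cite{BBL,KMST}, let $S_0$ be the set of states that admit an optimal strategy, and let $S_1=S\setminus S_0$.
Note that $\top,\bot\in S_0$.
We also take from those papers the plan of letting a gift pay for the error that Max makes after leaving~$S_0$.
They define the strategy on~$S_0$ by a finite attractor, which is not available here.
We obtain it by applying Proposition~\ref{prop:stall} to an auxiliary game without gifts.

Following~\cite{KMST}, call a mixed action~$\alpha$ in $s\in S_0$ \emph{optimality-preserving} if, whenever $(s,\alpha,b)$ is not a gift, we have $\sca{p(s,\alpha,b)}{\val}=\val(s)$ and $p(s,\alpha,b)(S_0)=1$.

\begin{lemma}\label{lem:preserve}
Let $\tau$ be optimal from~$s$, and let $\alpha=\tau(s)$.
Then $\alpha$ is optimality-preserving.
If $(s,\alpha,b)$ is not a gift and $\alpha(a)\,p(s,a,b)(t)>0$, then $\tau[sabt]$ is optimal from~$t$.
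\end{lemma}
\begin{proof}
Suppose that $(s,\alpha,b)$ is not a gift.
Let $x(a,t)\le\val(t)$ be the largest number that $\tau[sabt]$ attains from~$t$.
Min can play~$b$ and then come arbitrarily close to these numbers.
Hence
\[
\val(s)\ \le\ \sum_{a,t}\alpha(a)\,p(s,a,b)(t)\,x(a,t)\ \le\ \sca{p(s,\alpha,b)}{\val}\ \le\ \val(s)\,.
\]
So equality holds throughout, and $x(a,t)=\val(t)$ for every term of positive weight.
\qed
\end{proof}

For each $t\in S_0$ fix a strategy~$\tau^t$ that is optimal from~$t$.
For $s\in S_0\setminus\{\top,\bot\}$ we define a countable set $M(s)$ of optimality-preserving mixed actions.
\begin{itemize}
\item If Min has a choice in~$s$, then $M(s)$ consists of those of the form $\tau^t(h)$ with $t\in S_0$ and $s_h=s$.
\item Otherwise $M(s)$ consists of the optimality-preserving single actions.
\end{itemize}
In the second case no action of Max increases the expected value.
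So every optimality-preserving mixed action in~$s$ is then supported on~$M(s)$.
In both cases $M(s)\ne\emptyset$ by Lemma~\ref{lem:preserve}.

For $s\in S_0$ and an optimality-preserving~$\alpha$, define $\hat p(s,\alpha,b)\in\dist(S_0)$ as follows.
If $(s,\alpha,b)$ is not a gift, it is $p(s,\alpha,b)$.
Otherwise it gives probability $\val(s)$ to~$\top$ and $1-\val(s)$ to~$\bot$.
In either case
\begin{equation}\label{eq:hat}
\sca{\hat p(s,\alpha,b)}{\val}=\val(s)\,.
\end{equation}

The auxiliary game~$\hat\game$ has as states $S_0$ and all pairs $(s,\alpha)$ with $\alpha\in M(s)$.
In $s\in S_0\setminus\{\top,\bot\}$, Max alone chooses some $\alpha\in M(s)$, and the play moves to $(s,\alpha)$.
There Min alone chooses (a copy of) some $b\in B(s)$, and the successor has distribution $\hat p(s,\alpha,b)$.
This game is countable and tight.
We write $\hat v$ for its value function and keep $\val$ for that of~$\game$.

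\begin{lemma}\label{lem:aux}
We have $\hat v(s)=\val(s)$ and $\hat v(s,\alpha)=\val(s)$ for all states $s$ and $(s,\alpha)$ of~$\hat\game$.
Consequently, $\hat\game$ has no gifts.
\end{lemma}
\begin{proof}
By~\eqref{eq:hat}, every transition of~$\hat\game$ preserves the claimed values in expectation.
So the second claim follows from the first, and Lemma~\ref{lem:upper} gives ``$\le$''.
By Lemma~\ref{lem:cert}, applied to~$\hat\game$,
\begin{equation}\label{eq:hatfix}
\hat v(s)\ \ge\ \hat v(s,\alpha)\ =\ \inf_{b\in B(s)}\sca{\hat p(s,\alpha,b)}{\hat v}\qquad\text{for }\alpha\in M(s).
\end{equation}
In view of \eqref{eq:hat} and~\eqref{eq:hatfix}, it suffices to prove $\hat v(s_0)\ge\val(s_0)$ for all $s_0\in S_0$.

Let $\tau=\tau^{s_0}$ and $\eta>0$.
We describe a Min strategy against~$\tau$ in~$\game$ that has two phases.
In the first phase Min gives no gift.
So by Lemma~\ref{lem:preserve}, if a history~$h$ at stage~$n$ is reached with positive probability in this phase, then $\tau[h]$ is optimal from~$s_h$, and $\tau(h)$ is optimality-preserving.
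Min selects~$b$ with
\begin{equation}\label{eq:select}
\sca{\hat p(s_h,\tau(h),b)}{\hat v}\ \le\ \hat v(s_h)+\eta2^{-n-1}\,.
\end{equation}
This is trivial in $\top$ and~$\bot$.
Elsewhere it is possible by~\eqref{eq:hatfix}, applied to $\tau(h)$ if Min has a choice, and averaged over the support of $\tau(h)$ if she has none.
If $(s_h,\tau(h),b)$ is not a gift, she plays~$b$.
Otherwise she discards~$b$ and starts the second phase at~$h$: she follows a strategy against which $\tau[h]$ reaches~$\top$ with probability at most $\val(s_h)+\eta$.

Let $m\le\infty$ be the stage at which the second phase starts.
Put $X_n=\hat v(s_n)$ for $n\le m$ and $X_n=\val(s_m)$ for $n>m$.
At stage~$m$ the left-hand side of~\eqref{eq:select} equals $\val(s_m)$.
Hence $\EE(X_{n+1})\le\EE(X_n)+\eta2^{-n-1}$ for all~$n$, and
\begin{align*}
\val(s_0)\ &\le\ \PP(\reach)&&\text{$\tau$ is optimal}\\
&\le\ \EE\bigl(\mathbf 1_{\reach\cap\{m=\infty\}}+\val(s_m)\mathbf 1_{\{m<\infty\}}\bigr)+\eta&&\text{second phase}\\
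&\le\ \EE\bigl(\liminf\nolimits_nX_n\bigr)+\eta&&\hat v(\top)=1\\
&\le\ \hat v(s_0)+2\eta&&\text{Fatou's lemma.}
\end{align*}
As $\eta$ was arbitrary, the lemma follows.
\qed
\end{proof}

\begin{lemma}\label{lem:sigma0}
There is a simple strategy~$\sigma_0$ in~$\game$ such that $\sigma_0(s)$ is optimality-preserving for all $s\in S_0$ and, for all $s_0\in S_0$ and all~$\pi$, $\PP_{s_0,\sigma_0,\pi}$-almost every play without gifts reaches~$\top$ or fades.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:stall} to~$\hat\game$ with $\eps=\frac12$, obtaining a simple strategy~$\hat\sigma$.
By Lemma~\ref{lem:aux} no play of~$\hat\game$ is stalled.
So under~$\hat\sigma$ almost every play reaches~$\top$ or fades.
In each $s\in S_0\setminus\{\top,\bot\}$, the strategy~$\hat\sigma$ picks a single element of $M(s)$, which we take as~$\sigma_0(s)$.
In the remaining states of~$\game$ let $\sigma_0$ play any fixed action.

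Let $s_0\in S_0$ and a Min strategy~$\pi$ in~$\game$ be given.
In~$\hat\game$, let Min choose~$b_n$ in $(s_n,\sigma_0(s_n))$ according to the conditional distribution of~$b_n$ given $s_0b_0\cdots b_{n-1}s_n$ under $\PP_{s_0,\sigma_0,\pi}$, and arbitrarily where this is undefined.
By induction on~$n$, each sequence $s_0b_0\cdots b_{n-1}s_n$ that has no gift of~$\game$ is equally likely in both games.
So the two distributions of $s_0b_0s_1b_1\cdots$ agree on the infinite sequences without such gifts.
Since $\hat v=\val$ on~$S_0$, the claim carries over from $\hat\game$ to~$\game$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Take~$\sigma_0$ from Lemma~\ref{lem:sigma0}.
Each Min action occurs in at most one gift of the form $(s,\sigma_0(s),b)$.
Since $\game$ has a gap, there is therefore $\gamma>0$ such that all gifts of this form with $s\in S_0$ have size at least~$\gamma$.
Decrease~$\eps$ so that $\eps\le\frac12$ and $(1-\eps)(1+\gamma)\ge1+\eps$.

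Let $\sigma_1$ and~$u$ be given by Proposition~\ref{prop:stall} for $\game$ and~$\eps$.
As in Corollary~\ref{cor:eps}, the gap rules out stalled plays.
So under~$\sigma_1$ almost every play reaches~$\top$ or fades.
Define
\[
(\sigma(s),v(s))=\begin{cases}(\sigma_0(s),\val(s))&\text{if }s\in S_0,\\ (\sigma_1(s),u(s))&\text{if }s\in S_1.\end{cases}
\]
Then $\sigma$ is simple and $(1-\eps)\val\le u\le v\le\val$.
It suffices to show that $\sigma$ attains $v(s)$ from every state~$s$.

We check the hypothesis of Lemma~\ref{lem:mart}.
Let $\mu=p(s,\sigma(s),b)$.
If $s\in S_1$, then $\sca{\mu}{v}\ge\sca{\mu}{u}\ge u(s)=v(s)$.
If $s\in S_0$ and $(s,\sigma(s),b)$ is not a gift, then $\mu(S_0)=1$ and $\sca{\mu}{v}=\sca{\mu}{\val}=v(s)$.
If $s\in S_0$ and $(s,\sigma(s),b)$ is a gift, then
\begin{equation}\label{eq:pay}
\sca{\mu}{v}\ \ge\ (1-\eps)\sca{\mu}{\val}\ \ge\ (1-\eps)(1+\gamma)\val(s)\ \ge\ (1+\eps)v(s)\,.
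\end{equation}

Let $N$ be the set of plays that avoid~$\top$, do not fade, and either stay in~$S_1$, or start in~$S_0$ and have no gift.
Under~$\sigma$ this set is null for every initial state and Min strategy.
For plays of the first kind this follows from locality and the property of~$\sigma_1$.
Plays of the second kind almost surely stay in~$S_0$, because $\sigma_0$ is optimality-preserving there, so locality and Lemma~\ref{lem:sigma0} apply.
Hence almost no play has a suffix in~$N$.

Now consider a play that avoids~$\top$, satisfies~\eqref{eq:sum}, and has $\lim_nv(s_n)>0$.
It does not fade, as $v\le\val$.
By~\eqref{eq:pay}, a gift in a state $s_n\in S_0$ contributes at least $\eps v(s_n)$ to the sum in~\eqref{eq:sum}.
So from some stage on there are no such gifts.
After that stage the play either stays in~$S_1$, or visits~$S_0$ and then, except on a null set, stays in~$S_0$ without gifts.
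In both cases it has a suffix in~$N$.
Thus $v(s_n)\to0$ on almost all plays that avoid~$\top$, and Lemma~\ref{lem:mart} shows that $\sigma$ attains~$v$.
\qed
\end{proof}

\begin{remark}
The proof uses only two consequences of the gap.
\begin{enumerate}
\item[(i)] Under memoryless Max strategies, stalled plays have probability~$0$.
\item[(ii)] For some $\gamma>0$, only finitely many Min actions occur in gifts $(s,\alpha,b)$ of size less than~$\gamma$ with $s\in S_0$ and $\alpha$ optimality-preserving.
\end{enumerate}
So Theorem~\ref{thm:main} holds for all tight games with (i) and~(ii).
For instance, fix $\delta>0$.
The gap condition may ignore all states~$s$ in which the players play matching pennies for two successors of values $\val(s)\pm\delta$.
Only the uniform mixed action can be optimality-preserving there, and it allows no gift.
Moreover, almost every play whose values converge makes only finitely many visits to such states.
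\end{remark}

Without a gap, Lemma~\ref{lem:sigma0} still limits what an optimal strategy has to remember.

\begin{proposition}\label{prop:switch}
In every tight game, Max has a strategy of the following form that is optimal from all states in~$S_0$.
It plays~$\sigma_0$ up to and including the first gift.
Afterwards it follows a simple strategy that depends only on the Min action in that gift.
\end{proposition}
\begin{proof}
For each gift $(s,\sigma_0(s),b)$, Lemma~\ref{lem:cert} and~\eqref{eq:tight} provide a certificate $(w,\tau,d)$ with $\sca{p(s,\sigma_0(s),b)}{w}\ge\val(s)$.
Let Max follow~$\tau$ if this is the first gift.

Fix $s_0\in S_0$ and~$\pi$, and let $m\le\infty$ be the stage of the first gift.
Since $\sigma_0$ is optimality-preserving on~$S_0$, the sequence $\val(s_{\min(n,m)})$ is a bounded martingale.
On $\{m=\infty\}$ its limit is almost surely $\mathbf 1_{\reach}$, by Lemma~\ref{lem:sigma0}.
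On $\{m<\infty\}$ its limit is $\val(s_m)\le\PP(\reach\mid\F_m)$, by the choice of the certificate.
Taking expectations gives $\val(s_0)\le\PP(\reach)$.
\qed
\end{proof}

\section{Conclusion and Related Work}

In tight countable games with a gap, one memoryless strategy is multiplicatively $\eps$-optimal everywhere and optimal wherever possible.
The proof separates two ways in which small gifts harm such a strategy.
Infinitely many of them on one play can delay the target forever, which affects $\eps$-optimality.
A single gift of arbitrarily small size can demand arbitrary precision afterwards, which affects optimality.
The gap excludes both.
It is a sufficient condition, and we do not claim that it is necessary in an individual game.

For finitely many states and Min actions, Flesch, Predtetchinski and Sudderth~\cite{FPS18} showed that a strategy optimal from all states can be replaced by a memoryless one.
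Their result covers nonnegative total rewards, which we do not treat.
The case in which only some states admit optimal strategies is due to~\cite{BBL,KMST}; see also~\cite{Bordais} for a broader study of finite-state concurrent games.
In~\cite{BBL} strategies observe only the states, whereas here and in~\cite{KMST} they also observe the actions.

For countable games with finite action sets, Secchi~\cite{Secchi} obtained memoryless $\eps$-optimal strategies that depend on the initial state.
This dependence cannot be avoided in general~\cite{NR}, even in turn-based games, although one bit of public memory removes it~\cite{DGA}.
Corollary~\ref{cor:eps} gives conditions under which the bit is unnecessary.
The absence of gifts has been used before: finitely branching turn-based games in which Min has no value-increasing transition are strongly determined with memoryless deterministic strategies~\cite{KMSW}; see also~\cite{DGA}.
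Theorem~\ref{thm:main} allows concurrency, gifts above a fixed size, and finitely many unrestricted Min actions, and it gives one strategy for all initial states.

Finally, in finitely branching turn-based games, optimal strategies (where they exist) need only a step counter and one bit.
In concurrent games with finite action sets, a step counter and finite memory do not suffice~\cite{DGA}.
The idea of changing strategy once Min has given a gift comes from that turn-based result.
Proposition~\ref{prop:switch} shows that in all tight concurrent games a countable memory, written at most once, is enough.

\end{document}
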